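# A short proof of the interpolation theorem for integrated ball metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated ball metric of Helander et al. connects a given pseudometric between functions with the $L_p$ distance through a locality parameter. We give a short proof of their main theorem, under its original hypotheses, for every $p<\infty$. For $p=\infty$, two of its assertions are false as stated. We give a counterexample and corrected versions, and prove the other assertions unchanged. For the Hausdorff and Fréchet distances, one matching inequality replaces the case-by-case analysis. It gives all conclusions for all $1\le p\le\infty$, with an explicit rate and without dominated convergence.

*Keywords:* Fréchet distance, Hausdorff distance, Integrated ball metric, Modulus of continuity.

## 1. Introduction

Functional observations that are far apart in $L_p$ may have almost the same shape. The Hausdorff and Fréchet distances between their graphs recognize this, but each records only the worst discrepancy. This has motivated a search for integrated variants.

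Baddeley [1] and Duci and Mennucci [4] studied $L_p$ analogues of the Hausdorff metric. In the Fréchet case, the obstacle is the triangle inequality. Buchin [2] showed that it fails for natural averaged versions, and Liu and Williams [6] recently obtained weakened forms of it.

Helander, Laketa, Ilmonen, Nagy, Van Bever and Viitasaari [5] avoided this obstacle by applying a pseudometric $d$ on balls of radius $\epsilon$ and taking an $L_p$ norm over the centers. Their Theorem 1 states that the resulting $d^{\epsilon,p}$ is a (pseudo)metric that moves continuously from the $L_p$ distance to $d$ as $\epsilon$ grows. Their Theorems 2 and 3 treat discretization and the Hausdorff and Fréchet cases. We know of no other proofs of these results.

This note reproves all three theorems and corrects the first.

- **The general theorem.** Each assertion is checked at a fixed center and then passed through the norm, and both limit statements follow from one limit passage. The classical inputs, Minkowski's inequality and bounded convergence, are those of [5], so the saving here lies in the organization. Remark 2.2 explains why neither input can be removed in this generality.
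- **The Hausdorff and Fréchet cases.** Here whole parts of the argument disappear. In [5], four assumptions are verified separately for each distance, with two-sided estimates as $\epsilon\to0$, and dominated convergence is then applied. We replace all of this by one upper bound, which is an equality at radius zero.
- **The endpoint $p=\infty$.** Parts (iii) and (iv) of [5, Theorem 1] are asserted for $p=\infty$, where dominated convergence does not apply, and both are false there. These are the only two cases in which we add a hypothesis. The added hypotheses hold for the Hausdorff and Fréchet distances.

Section 2 contains the general results, Section 3 the two examples, and Section 4 the counterexample. Section 5 concludes.

## 2. Integrated ball metric

We use the framework of [5]. Let $(\mathcal X,d_{\mathcal X})$ and $(\mathcal V,d_{\mathcal V})$ be metric spaces, $\mu$ a Borel probability measure on $\mathcal X$, and $\mathcal F$ a family of bounded measurable maps $\mathcal X\to\mathcal V$. Equip $\mathcal F$ with the finite metric
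$$\rho(f,g)=\sup_{t\in\mathcal X}d_{\mathcal V}(f(t),g(t)).$$
Write $f_{(t,\epsilon)}$ for the restriction of $f$ to the closed ball $B(t,\epsilon)$, identified with its graph. Let $\mathcal B$ be the set of these restrictions, and let $d:\mathcal B\times\mathcal B\to[0,\infty]$ be a pseudometric. In statements involving $\epsilon=0$, the set $\mathcal B$ is understood to include the one-point graphs.

### 2.1. Definition

Let $\|u\|_p=(\int|u|^p\,d\mu)^{1/p}$ for $1\le p<\infty$, and let $\|u\|_\infty=\sup_{t}|u(t)|$.

**Definition 2.1** ([5]). For $f,g\in\mathcal F$, put
$$u_\epsilon(t)=d(f_{(t,\epsilon)},g_{(t,\epsilon)}),\qquad d^{\epsilon,p}(f,g)=\|u_\epsilon\|_p .$$

As in [5], the definition presupposes that $u_\epsilon$ is measurable when $p<\infty$.

We use two forms of the triangle inequality. If $d(a,b)$ and $d(a',b')$ are finite, then
$$|d(a,b)-d(a',b')|\le d(a,a')+d(b,b').\tag{2.1}$$
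If $u$ and $v$ are bounded, then Minkowski's inequality and $\mu(\mathcal X)=1$ give
$$\bigl|\|u\|_p-\|v\|_p\bigr|\le\|u-v\|_p\le\|u-v\|_\infty.\tag{2.2}$$

### 2.2. General properties

**Assumptions.** The following conditions come from [5]. When imposed, each is required for all $f,g\in\mathcal F$ and $t\in\mathcal X$.

- (A1) $\mu(B(t,\epsilon))>0$ for the radius $\epsilon>0$ under consideration.
- (A2) $u_\epsilon(t)\le K\rho(f,g)$ for all $\epsilon$, with a single constant $K>0$.
- (A3) $u_\epsilon(t)\to d_{\mathcal V}(f(t),g(t))$ as $\epsilon\downarrow0$.
- (A4) $d(f_{(t,\epsilon_n)},f_{(t,\epsilon)})\to0$ whenever $\epsilon_n\to\epsilon$.
- (A5) $d(f_{(t_n,\epsilon)},f_{(t,\epsilon)})\to0$ whenever $t_n\to t$ and $\epsilon>0$.

**Theorem 1.** *Let $1\le p\le\infty$ and $\epsilon>0$. Then $d^{\epsilon,p}$ is a pseudometric on $\mathcal F$. It is a metric if (A1) holds and $d$ is a metric on $\{f_{(t,\epsilon)}:f\in\mathcal F\}$ for each $t$. Further, let $f,g\in\mathcal F$ and $v(t)=d_{\mathcal V}(f(t),g(t))$.*

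*(i) Under (A2), $d^{\epsilon,p}(f,\cdot)$ is $K$-Lipschitz on $(\mathcal F,\rho)$, and hence continuous.*

*(ii) If $\mathcal X$ is bounded, then $d^{\epsilon,p}(f,g)=d(f,g)$ for all $\epsilon\ge\operatorname{diam}\mathcal X$.*

*(iii) Under (A2) and (A3), and for $p<\infty$, $d^{\epsilon,p}(f,g)\to\|v\|_p$ as $\epsilon\downarrow0$.*

*(iv) Under (A2) and (A4), and for $p<\infty$, the map $\epsilon\mapsto d^{\epsilon,p}(f,g)$ is continuous on $[0,\infty)$.*

*For $p=\infty$, part (iii) holds if in addition $K\le1$, and part (iv) holds if the convergence in (A4) is uniform in $t$.*

*Remark 2.1.* Completeness of $\mathcal X$ is assumed in [5], as is (A2) in part (ii). Neither is needed.

*Proof of Theorem 1.*

**Step 1: Fixed radius.** For each $t$, the quantity $u_\epsilon(t)$ is a pseudometric in $(f,g)$. So is $\|u_\epsilon\|_p$, because $\|\cdot\|_p$ is monotone and subadditive on nonnegative functions.

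Under the two further hypotheses, suppose that $f(s)\ne g(s)$. Every ball $B(t,\epsilon)$ with $t\in B(s,\epsilon)$ contains $s$. Hence $u_\epsilon>0$ on $B(s,\epsilon)$, and $\|u_\epsilon\|_p>0$ by (A1).

Assumption (A2) gives $d^{\epsilon,p}\le K\rho$, which implies (i) by the triangle inequality. For $\epsilon\ge\operatorname{diam}\mathcal X$, the function $u_\epsilon$ is the constant $d(f,g)$, which gives (ii).

**Step 2: Varying radius, $p<\infty$.** Under (A3), $u_{\epsilon_n}\to v$ pointwise for positive $\epsilon_n\to0$. Under (A4), $u_{\epsilon_n}\to u_\epsilon$ pointwise for $\epsilon_n\to\epsilon$, by (2.1). These functions are bounded by $K\rho(f,g)$, so their $L_p$ norms converge by bounded convergence. This proves (iii) and (iv).

**Step 3: The corrected cases, $p=\infty$.** If $K\le1$, then (A3) and (A2) give, for each $t$,
$$v(t)\le\liminf_{\epsilon\downarrow0}\|u_\epsilon\|_\infty\le\limsup_{\epsilon\downarrow0}\|u_\epsilon\|_\infty\le\|v\|_\infty .$$
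Taking the supremum over $t$ proves (iii). If (A4) is uniform in $t$, then $\|u_{\epsilon_n}-u_\epsilon\|_\infty\to0$ by (2.1), and (2.2) proves (iv). ∎

*Remark 2.2.* Any proof of Theorem 1 also establishes both classical inputs for bounded functions on the line. Take $\mathcal X=\mathcal V=\mathbb R$, and let $\mathcal F$ consist of all bounded Borel functions. A ball in $\mathbb R$ determines its center and radius. Thus any bounded Borel weight $w\ge0$ defines a pseudometric satisfying (A2), namely
$$d(f_{(t,\epsilon)},g_{(s,\delta)})=|w(t,\epsilon)f(t)-w(s,\delta)g(s)|.$$
For $w\equiv1$, the triangle inequality for $d^{\epsilon,p}$ is Minkowski's inequality.

Next, let $v_n\ge0$ be uniformly bounded Borel functions tending to $0$ pointwise. Set $w(\cdot,0)=0$ and $w(\cdot,1/n)=v_n$, interpolate linearly in $\epsilon$, and put $w(\cdot,\epsilon)=v_1$ for $\epsilon\ge1$. Then (A4) holds, and (iv) with $f\equiv0$, $g\equiv1$ and $p=1$ gives $\int v_n\,d\mu\to0$.

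### 2.3. Computation

The same two inequalities yield the discretization result of [5]. Let $d_n^{\epsilon,p}$ be given by Definition 2.1 for a pseudometric $d_n$ and a Borel probability measure $\mu_n$, and let $u_{n,\epsilon}(t)=d_n(f_{(t,\epsilon)},g_{(t,\epsilon)})$.

**Theorem 2.** *Let $\epsilon>0$ and $1\le p\le\infty$, and assume (A2) and (A5). If $\mu_n\to\mu$ weakly and $\|u_{n,\epsilon}-u_\epsilon\|_\infty\to0$, then $d_n^{\epsilon,p}(f,g)\to d^{\epsilon,p}(f,g)$.*

*Proof of Theorem 2.* By (2.2) for the measure $\mu_n$, replacing $u_{n,\epsilon}$ with $u_\epsilon$ changes $d_n^{\epsilon,p}(f,g)$ by $o(1)$. This settles $p=\infty$. For $p<\infty$, the function $u_\epsilon$ is bounded by (A2), and continuous by (A5) and (2.1). Hence $\int u_\epsilon^p\,d\mu_n\to\int u_\epsilon^p\,d\mu$. ∎

## 3. Examples

Let $\mathcal X=[0,1]$ with Lebesgue measure, $\mathcal V=\mathbb R^m$ with the Euclidean metric, and $\mathcal F=\mathcal C([0,1],\mathbb R^m)$. Fix $1\le q\le\infty$, and let $d_C((t,x),(s,y))$ be the $\ell_q$ norm of $(|t-s|,d_{\mathcal V}(x,y))$. The curve $C_f(t)=(t,f(t))$ is uniformly continuous, so
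$$\omega_f(r)=\sup_{|s-t|\le r}d_C(C_f(s),C_f(t))\longrightarrow0\qquad(r\downarrow0).$$
For a closed interval $I=[a,b]\subset[0,1]$, possibly a single point, let $\theta_I(s)=(1-s)a+sb$ for $s\in[0,1]$.

**Definition 3.1** ([5]). The Hausdorff distance $d_H(f|_I,g|_J)$ is the Hausdorff distance between the compact sets $C_f(I)$ and $C_g(J)$ with respect to $d_C$. The Fréchet distance is given by
$$d_F(f,g)=\inf_{\phi}\sup_{s\in[0,1]}d_C\bigl(C_f(s),C_g(\phi(s))\bigr),\qquad d_F(f|_I,g|_J)=d_F(f\circ\theta_I,g\circ\theta_J),$$
where $\phi$ ranges over the continuous nondecreasing maps of $[0,1]$ onto itself.

Both are pseudometrics on $\mathcal B$, and both are metrics on the restrictions to any fixed interval. For $d_H$, this is the classical fact about nonempty compact sets. For $d_F$, approximating $\phi$ by $(1-\eta)\phi+\eta\,\mathrm{id}$ shows that increasing homeomorphisms suffice in the infimum. Inversion and composition then give symmetry and the triangle inequality. Definiteness follows from $d_F(f,g)\ge d_H(f,g)$ on $\mathcal F$.

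**Theorem 3.** *Let $d\in\{d_H,d_F\}$ and $1\le p\le\infty$. Then (A1)–(A5) hold, with $K=1$ and with (A3) and (A4) uniform in $t$, so Theorems 1 and 2 apply in full. Each $d^{\epsilon,p}$, $\epsilon\ge0$, is a metric. It equals the $L_p$ distance for $\epsilon=0$ and equals $d$ for $\epsilon\ge1$. For all $\epsilon,\delta\ge0$,*
$$\bigl|d^{\epsilon,p}(f,g)-d^{\delta,p}(f,g)\bigr|\le\omega_f(|\epsilon-\delta|)+\omega_g(|\epsilon-\delta|).\tag{3.1}$$

The affine matching below is used in [5] to check (A4) and (A5) for $d_F$. Our observation is that it serves for both distances and also gives (A2) and (A3).

*Proof of Theorem 3.*

**Step 1: One matching.** For both distances,
$$d(f|_I,g|_J)\le\sup_{s\in[0,1]}d_C\bigl(C_f(\theta_I(s)),C_g(\theta_J(s))\bigr).\tag{3.2}$$
For $d_H$, this holds because the matched points exhaust both graphs. For $d_F$, take $\phi=\mathrm{id}$ and note that $d_C$ dominates the distance between second coordinates. If $I=J=\{t\}$, the same domination shows that both sides equal $d_{\mathcal V}(f(t),g(t))$. Thus $u_0=v$.

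**Step 2: Consequences.** Taking $I=J$ in (3.2) gives (A2) with $K=1$.

Next take $g=f$, $I=B(t,\epsilon)$ and $J=B(t',\delta)$. Corresponding endpoints of $I$ and $J$ differ by at most $r=|t-t'|+|\epsilon-\delta|$. Hence $|\theta_I-\theta_J|\le r$, and
$$d(f_{(t,\epsilon)},f_{(t',\delta)})\le\omega_f(r).$$
This gives (A5), and (A4) uniformly in $t$. For arbitrary $f$ and $g$, inequality (2.1) now yields
$$|u_\epsilon(t)-u_\delta(t')|\le\omega_f(r)+\omega_g(r).$$
In particular, $u_\epsilon$ is continuous and hence measurable. Setting $t'=t$ gives (3.1) by (2.2). Setting also $\delta=0$ gives (A3) uniformly, since $u_0=v$.

Finally, Lebesgue measure satisfies (A1). Step 1 of the proof of Theorem 1 shows that $d^{\epsilon,p}$ is a metric for $\epsilon>0$ and equals $d$ for $\epsilon\ge1$. At $\epsilon=0$ it is the $L_p$ distance, which is a metric on continuous functions. ∎

*Remark 3.1.* Inequality (3.1) contains parts (iii) and (iv) of Theorem 1 for all $p$ at once, and its proof uses no convergence theorem. If $f$ and $g$ are $\alpha$-Hölder with $0<\alpha\le1$, it shows that $d^{\epsilon,p}(f,g)$ differs from the $L_p$ distance by $O(\epsilon^\alpha)$ as $\epsilon\downarrow0$, uniformly in $p$.

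## 4. A counterexample

Parts (iii) and (iv) need an additional hypothesis at $p=\infty$, even when $d$ is a true metric and the setting is that of Section 3 with $m=1$.

**Theorem 4.** *Let $K>1$ and $0\le\epsilon_0<1/2$. There is a metric $d$ on $\mathcal B$ such that (A1), (A2) with constant $K$, (A4) and (A5) hold, while for $f\equiv0$ and $g\equiv1$,*
$$d^{\epsilon_0,\infty}(f,g)=\rho(f,g)=1<\liminf_{\epsilon\downarrow\epsilon_0}d^{\epsilon,\infty}(f,g).$$
*If $\epsilon_0=0$, then (A3) holds as well.*

The choice $\epsilon_0=0$ refutes both (iii) and (iv) of [5, Theorem 1] for $p=\infty$. The choice $\epsilon_0=1/4$ refutes (iv) at a positive radius.

*Proof of Theorem 4.* Let $h(x,y)=2|xy|/(x^2+y^2)$, with $h(0,0)=0$. Up to the absolute value, this is the classical example of a function that is separately but not jointly continuous; see the survey [3]. It takes values in $[0,1]$, vanishes on the axes, and satisfies $h(\eta,\eta)=1$ for $\eta\ne0$.

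For $I=[a,b]$, put
$$w(I)=1+(K-1)\,a(1-b)\,h(a+b-1,\;b-a-2\epsilon_0)\in[1,K],$$
and define
$$d(f|_I,g|_J)=\|\theta_I-\theta_J\|_\infty+\|w(I)\,f\circ\theta_I-w(J)\,g\circ\theta_J\|_\infty .$$
This is a metric because the pair $(\theta_I,\,w(I)f\circ\theta_I)$ determines $f|_I$.

Write $W(t,\epsilon)=w(B(t,\epsilon))$ and $x_+=\max\{x,0\}$. The factor $a(1-b)$ vanishes on balls containing $0$ or $1$, and $h(2x,2y)=h(x,y)$. Therefore
$$W(t,\epsilon)=1+(K-1)(t-\epsilon)_+(1-t-\epsilon)_+\,h\bigl(t-\tfrac12,\,\epsilon-\epsilon_0\bigr).$$
Thus $W$ is continuous in each variable separately. Together with the uniform continuity of $f$, this gives (A4) and (A5). Assumption (A1) holds for Lebesgue measure. Moreover,
$$u_\epsilon(t)=W(t,\epsilon)\sup_{s\in B(t,\epsilon)}|f(s)-g(s)|.$$
This gives (A2). Since $W(\cdot,\epsilon_0)\equiv1$, it also gives (A3) when $\epsilon_0=0$.

For $f\equiv0$ and $g\equiv1$, we have $d^{\epsilon,\infty}(f,g)=\sup_tW(t,\epsilon)$, which equals $1$ at $\epsilon=\epsilon_0$. On the other hand, as $\eta\downarrow0$,
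$$d^{\epsilon_0+\eta,\infty}(f,g)\ge W\bigl(\tfrac12+\eta,\,\epsilon_0+\eta\bigr)\longrightarrow1+(K-1)\bigl(\tfrac12-\epsilon_0\bigr)^2>1.\qquad∎$$

*Remark 4.1.* Since $K>1$ is arbitrary, the threshold $K\le1$ in Theorem 1 is sharp. Replacing $d$ by $d/K$ shows that $K\le1$ does not suffice for part (iv). Each $u_\epsilon$ above is continuous, so using the essential supremum in Definition 2.1 would not remove the counterexample.

## 5. Discussion

The assumptions of [5] control one ball center at a time. For bounded integrands this is enough to pass to the limit in an integral, but Theorem 4 shows that it is not enough for a supremum. The Hausdorff and Fréchet distances are controlled uniformly over the centers, so the conclusions of [5, Theorem 1] remain valid for them at every $p$.

The proof of (3.1) uses only the triangle inequality, the bound (3.2), and equality in (3.2) when $I=J$ is a point. It therefore applies to any other shape-sensitive pseudometric with these properties.
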